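\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\allowdisplaybreaks
\def\T{{\rm T}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\oP{o_{\rm P}}
\def\OP{O_{\rm P}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}

\title{\large\bf A uniformly valid Akaike information criterion\\ for segmented regression models with kinks and jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A segmented regression function may be joined at a change-point or may jump there, and the analyst rarely knows which.
\cite{NN25} derived the AIC penalty 2 for a change-point fitted under a continuity constraint, and 6 for one fitted freely.
They defined the bias through a weak limit, and for the value 6 they assumed that the whole change in the regression parameter shrinks to zero.
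We evaluate the actual expected bias in segmented generalized regression, for any mixture of joined and free change-points, uniformly over true models with kinks, vanishing jumps and fixed jumps.
A free change-point costs $2B$, where $B$ is an explicit function of the two one-sided values of the regression function.
Substituting the fitted values into $B$ gives a criterion that is uniformly asymptotically unbiased, also for binary and count responses.
The penalty is 6 whenever the jump is zero or tends to zero, whatever the convergence rate of the change-point estimator.
For a Gaussian jump of $\delta$ standard deviations, it is $6-2\rho\delta+\delta^2/2+o(\delta^2)$ with $\rho\approx0.583$ as $\delta\to0$, and $\delta^2/2+o(1)$ as $\delta\to\infty$.
\end{abstract}

\section{Introduction}\label{sec1}

Trends in epidemiological data are often summarized by a few simple curves, each used on its own interval.
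The joinpoint method of \cite{KFFM00} requires neighboring curves to meet, while the analysis of COVID-19 infections by \cite{JZS22} lets them jump.
One data set can contain changes of both kinds, and a small jump is hard to tell from a sharp bend.
A criterion for comparing such fits should therefore be valid without prior knowledge of the size of the jumps.

The basic example is the segmented line
\begin{align}
y_i=\sum_{k=1}^{m+1}1_{(\tau_{k-1},\tau_k]}(x_i)(\theta_{k1}+\theta_{k2}x_i)+e_i,\qquad i=1,\ldots,n,
\label{line}
\end{align}
with standard Gaussian errors $e_i$.
We call a change-point $\tau_k$ of the fitted model \emph{joined} if continuity is imposed there, and \emph{free} otherwise.
This describes the fit and not the truth. In particular, a free change-point may be fitted where the true function has only a kink.

The asymptotic theory of these models has been developed case by case.
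The estimator of a joined change-point is asymptotically normal (\citealt{Fed75}; \citealt{KK08}).
For a free change-point, a fixed jump leads to a compound Poisson process (\citealt{Cha93}; \citealt{KQ02}), and a shrinking parameter change leads to Brownian motion (\citealt{Bai97}; \citealt{Han00}).
\cite{DN11} showed that the first limit process approaches the second as the jump decreases, with convergence of the moments of the maximizers in the manner of \cite{IH81}.
When a free change-point is fitted to a kink, \cite{HLS19} found the rate $n^{1/3}$ and a Brownian limit on a cubic time scale. They observed that this time change leaves the limit law of the likelihood ratio statistic unaltered up to scale.

For the criterion of \cite{Aka73}, the shrinking-change theory gives the penalty 6 per change-point (\citealt{Nin15}; see also \citealt{KT11}).
\cite{NN25} treated segmented generalized regression with $p$ parameters per segment.
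Their Theorem 3 gives the bias $p(m+1)$ when all change-points are joined. Their Theorem 5 gives $3m+p(m+1)$ when all are free and $\theta_{k+1}-\theta_k$ shrinks like $\alpha_n^{-1/2}$, with $\alpha_n$ unbounded and $o(n)$.
For fixed changes, their Theorem 4 leaves the bias as the expectation of a functional of a random walk.
The other closest work is \cite{GHH26}, who built a model-robust criterion for step functions with fixed jumps on the compound Poisson limit.
Both papers take the bias to be the mean of a weak limit, within one regime chosen in advance.
Neither covers a free change-point fitted to a fixed kink, although this case arises whenever a correct continuous model is compared with a discontinuous one.

Our main result, Theorem \ref{thm3}, covers all these regimes with one formula.
Let $J$ be the set of free change-points, let $b_n$ be the exact bias of the maximum log-likelihood, and let $\hat\eta_k^-$ and $\hat\eta_k^+$ be the fitted values on the two sides of $\hat\tau_k$. Then
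\begin{align*}
b_n=p(m+1)+\sum_{k\in J}\E[B(\hat\eta_k^-,\hat\eta_k^+)]+o(1),
\end{align*}
uniformly over true models in which $n\|\theta_{k+1}-\theta_k\|^2$ diverges. If arbitrarily short fitted segments are allowed, it must diverge at least like $\log n$, and we show that conditions of this kind are needed.
We compute the function $B$. It equals 3 on the diagonal but is not constant.
Thus the value 6 holds well beyond shrinking changes, and it has to be corrected at fixed jumps.

Section \ref{sec2} sets up the model and proves uniform moment bounds.
Section \ref{sec3} separates the contributions of the parameters and settles joined change-points.
Section \ref{sec4} treats free change-points and proves the main theorem.
Section \ref{sec5} evaluates $B$, and Section \ref{sec6} discusses the scope of the results.
Auxiliary proofs are collected in the Appendix.

\section{Preparation}\label{sec2}

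Let $P_\eta$ have density $\exp\{y\eta-a(\eta)\}$ with respect to a fixed measure on $\R$ that is not concentrated at one point. Let $H$ be a compact interval in the interior of the natural parameter space.
We observe independent copies $(x_i,y_i)$, $i=1,\ldots,n$, of a pair with density
\begin{align*}
f(x,y;\xi)=\exp\{y\mu(\xi;x)-a(\mu(\xi;x))\}q(x),\qquad
\mu(\xi;x)=\sum_{k=1}^{m+1}1_{(\tau_{k-1},\tau_k]}(x)\phi(x;\theta_k).
\end{align*}
Here $\tau_0=0$, $\tau_{m+1}=1$, $\theta_k\in\Theta\subset\R^p$, and $\xi=(\theta,\tau)$ collects all $\theta_k$ and $\tau_k$.
True values carry an asterisk and may depend on $n$.

\begin{asm}\label{asm1}
The density $q$ is continuous and positive on $[0,1]$, and $\Theta$ is compact and convex.
The function $\phi$ is $C^2$ on a neighborhood of $[0,1]\times\Theta$ and maps this set into $H$, and $\partial_\theta\phi\neq0$ for $0<x<1$.
For $\vartheta\neq\vartheta'$ in $\Theta$ and $v\ne0$, neither $\phi(\cdot;\vartheta)-\phi(\cdot;\vartheta')$ nor $v^\T\partial_\theta\phi(\cdot;\vartheta)$ vanishes on an interval of positive length.
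\end{asm}

\noindent
Gaussian, logistic and Poisson regression with polynomial segments all satisfy this assumption.
Below, $c$ and $C$ are positive constants that do not depend on $n$ or $\xi^*$.
For intervals $I\subset[0,1]$ of length $|I|\geq\ell>0$, we have
\begin{align}
\|\phi(\cdot;\vartheta)-\phi(\cdot;\vartheta')\|_{C^1}\le C\|\vartheta-\vartheta'\|,\qquad
\int_I\{\phi(x;\vartheta)-\phi(x;\vartheta')\}^2dx\ge c_\ell\|\vartheta-\vartheta'\|^2.
\label{ident}
\end{align}
The second bound follows from compactness, since a sequence violating it would have a limit contradicting one of the last two conditions in Assumption \ref{asm1}.

Put $g(\xi;x,y)=\log\{f(x,y;\xi)/f(x,y;\xi^*)\}$ and
\begin{align*}
Z_n(\xi)=\sum_{i=1}^ng(\xi;x_i,y_i),\qquad K(\xi)=-\E[g(\xi;x,y)],\qquad \bar Z_n(\xi)=Z_n(\xi)+nK(\xi).
\end{align*}
Since $a''$ is continuous and positive on $H$, the Kullback--Leibler divergence satisfies
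\begin{align}
K(\xi)\asymp\int_0^1\{\mu(\xi;x)-\mu(\xi^*;x)\}^2dx.
\label{KL}
\end{align}

For $\epsilon\ge0$, let $\Xi(\epsilon)$ be the set of $\xi$ with $\tau_k-\tau_{k-1}\ge\epsilon$ for all $k$.
Given $J\subset\{1,\ldots,m\}$, the fitted model is
\begin{align*}
\Xi_J(\epsilon)=\{\xi\in\Xi(\epsilon):\phi(\tau_k;\theta_k)=\phi(\tau_k;\theta_{k+1})\text{ for all }k\notin J\}.
\end{align*}
The estimator $\hat\xi$ is any statistic with values in $\Xi_J(\epsilon)$ that maximizes the log-likelihood to within $1/n$.
The likelihood is constant while a free $\tau_k$ moves in a gap between adjacent $x_i$.
We therefore move the free $\hat\tau_k$ to the midpoints of their gaps, provided that the result stays in $\Xi_J(\epsilon)$.

With an independent copy $(\tilde x_i,\tilde y_i)$ of the sample, the bias that AIC must correct is
\begin{align*}
b_n=\E\bigg[\sum_{i=1}^n\log f(x_i,y_i;\hat\xi)-\sum_{i=1}^n\log f(\tilde x_i,\tilde y_i;\hat\xi)\bigg]=\E[\bar Z_n(\hat\xi)].
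\end{align*}
Write $\Delta_k=\|\theta_k^*-\theta_{k+1}^*\|$ and $d_k=\phi(\cdot;\theta_k^*)-\phi(\cdot;\theta_{k+1}^*)$.
Fix $\epsilon_0>\epsilon$, $c_0>0$, $R<\infty$, a compact subset $\Theta_0$ of the interior of $\Theta$, and a sequence $\lambda_n\to\infty$.
If $\epsilon=0$, we also require $\lambda_n\ge C_*\log n$, with the constant $C_*$ chosen in the proof of Theorem \ref{thm1}.

\begin{asm}\label{asm2}
The true value lies in the set $\cP_n$ of all $\xi^*\in\Xi(\epsilon_0)$ such that
(i) $\theta_k^*\in\Theta_0$ and $n\Delta_k^2\ge\lambda_n$ for all $k$;
(ii) $|d_k'(\tau_k^*)|\ge c_0\Delta_k$ for $k\notin J$; and
(iii) $nK(\xi^\circ)\le R$ for some $\xi^\circ\in\Xi_J(\epsilon)$.
\end{asm}

\noindent
Conditions (ii) and (iii) hold automatically when all change-points are free.
Condition (ii) says that the slope changes at a joined change-point.
Condition (iii) allows the continuity constraints to be slightly wrong. In \eqref{line} with a fixed change of slope, it admits a true jump of order $n^{-1/3}$ at a joined change-point.
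At a free change-point, nothing is assumed about $d_k(\tau_k^*)$ or $d_k'(\tau_k^*)$.

We measure the distance from $\tau_k^*$ by the accumulated difference between the two branches, so that no convergence rate has to be specified:
\begin{align*}
I_k(r)&=\bigg\{t\in[0,1]:n\bigg|\int_{\tau_k^*}^td_k(x)^2dx\bigg|\le r^2\bigg\},\\
\cN(r)&=\{\xi:\sqrt n\|\theta-\theta^*\|\le r,\ \tau_k\in I_k(r)\text{ for all }k\}.
\end{align*}
By \eqref{ident} and $\lambda_n\to\infty$, the length of the interval $I_k(r)$ tends to zero uniformly on $\cP_n$ for each fixed $r$.

\begin{lem}\label{lem1}
For $0<\omega<\epsilon_0/4$ there is $c_\omega'>0$ with the following property.
If $\xi^*\in\Xi(\epsilon_0)$, $\xi\in\Xi(0)$ and $K(\xi)<c_\omega'\min_k\Delta_k^2$, then $\max_k|\tau_k-\tau_k^*|<\omega$ and $\xi\in\cN(C\sqrt{nK(\xi)})$.
\end{lem}

\begin{proof}
If $(\tau_k^*-\omega,\tau_k^*+\omega)$ contains no $\tau_j$, then a single $\theta_j$ is used on this interval.
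By \eqref{ident} and \eqref{KL}, this $\theta_j$ is within $C_\omega\sqrt{K(\xi)}$ of both $\theta_k^*$ and $\theta_{k+1}^*$, which is impossible for small $c_\omega'$.
The $m$ intervals are disjoint, so the $k$th contains $\tau_k$.
The $k$th fitted and true segments then overlap in length at least $\epsilon_0/2$, whence $\|\theta-\theta^*\|^2\le CK(\xi)$.
Between $\tau_k^*$ and $\tau_k$ we have $\mu(\xi;\cdot)-\mu(\xi^*;\cdot)=\pm d_k+O(\|\theta-\theta^*\|)$. Hence the integral of $d_k^2$ there is at most $CK(\xi)$.
\end{proof}

We use two elementary maximal inequalities. Let $\|\cdot\|_\alpha$ be the $L^\alpha$ norm, $\alpha\ge2$.
For a function $G(x,y)$, put $\mathbb{G}(G)=\sum_i\{G(x_i,y_i)-\E G\}$ and $A(G)=\sup_I|\mathbb{G}(G1_I(x))|$, the supremum being over intervals.
After symmetrization and conditioning on the data, a sum over an interval is a difference of two partial sums of independent symmetric variables. The inequalities of L\'evy and Rosenthal therefore give
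\begin{align}
\|A(G)\|_\alpha\le C_\alpha\{(n\E G^2)^{1/2}+(n\E|G|^\alpha)^{1/\alpha}\}.
\label{max1}
\end{align}
Next, let $G_{\vartheta,\vartheta'}=y\{\phi(x;\vartheta)-\phi(x;\vartheta')\}-a(\phi(x;\vartheta))+a(\phi(x;\vartheta'))$ and $A_I=A(y1_I)+A(1_I)$.
Integration by parts in $x$, together with \eqref{ident} and \eqref{max1}, shows that for all $\vartheta,\vartheta'$ and all intervals $I'\subset I$,
\begin{align}
|\mathbb{G}(G_{\vartheta,\vartheta'}1_{I'})|\le C\|\vartheta-\vartheta'\|A_I,\qquad \|A_I\|_\alpha\le C_\alpha\big(1+\sqrt{n|I|}\big).
\label{max2}
\end{align}
We abbreviate $G_k=G_{\theta_k^*,\theta_{k+1}^*}$ and note that $|G_k|\le C|d_k(x)|(1+|y|)$.

\begin{thm}\label{thm1}
Let Assumption \ref{asm1} hold.
\begin{enumerate}
\item[(i)] Let $\epsilon>0$ and $r\ge1$, and let $\xi^*,\xi^\circ\in\Xi(\epsilon)$ satisfy $nK(\xi^\circ)\le r^2$.
If a random $\check\xi\in\Xi(\epsilon)$ satisfies $Z_n(\check\xi)\ge Z_n(\xi^\circ)-1$, then
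$\|\{nK(\check\xi)\}^{1/2}\|_\alpha+\|\bar Z_n(\check\xi)\|_\alpha\le C_\alpha r$ for every $\alpha\ge2$.
\item[(ii)] For $\epsilon\ge0$, we have $\E[\bar Z_n(\hat\xi)^2]=O(1)$ and $nK(\hat\xi)=\OP(1)$ uniformly on $\cP_n$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $U(r)=\sup\{|\bar Z_n(\xi)|:\xi\in\Xi(\epsilon),\ nK(\xi)\le r^2\}$. We first show that $\|U(r)\|_\alpha\le C_\alpha r$ for all $r\ge1$.
The fitted and true change-points cut $(0,1]$ into at most $2m+1$ pieces.
On a piece of length at least $\epsilon/2$, the fitted and true parameters differ by at most $Cr/\sqrt n$. By \eqref{max2}, this piece contributes at most $CrA_{(0,1]}/\sqrt n$ to $|\bar Z_n(\xi)|$.

A shorter piece is not a whole segment of either partition. Up to reflection, it has the form $(\tau_k^*,\tau_j]$ with $\tau_{j-1}<\tau_k^*$.
The $j$th fitted segment then covers $(\tau_k^*-\epsilon/2,\tau_k^*]$, so $\|\theta_j-\theta_k^*\|\le Cr/\sqrt n$.
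As in Lemma \ref{lem1}, it follows that the piece lies in the nonrandom interval $I=I_k(Cr)$.
On the piece, $g=G_{\theta_j,\theta_k^*}+G_k$, so its contribution is at most $CrA_{(0,1]}/\sqrt n+A(G_k1_I)$.
Since $n\E|G_k1_I|^\alpha\le C_\alpha r^2$ for all $\alpha\ge2$, the bound on $U(r)$ follows from \eqref{max1} and \eqref{max2}.

We now use the standard peeling argument.
If $2^jr<\{nK(\check\xi)\}^{1/2}\le2^{j+1}r$ with $j\ge1$, then
\begin{align*}
2U(2^{j+1}r)\ge\bar Z_n(\check\xi)-\bar Z_n(\xi^\circ)\ge4^jr^2-r^2-1\ge4^jr^2/2.
\end{align*}
By Markov's inequality of order $4\alpha$, this event has probability $\pi_j\le C_\alpha2^{-4\alpha j}$.
This bounds the first norm.
The second is at most $\|U(2r)\|_\alpha+\sum_j\|U(2^{j+1}r)\|_{2\alpha}\pi_j^{1/(2\alpha)}\le C_\alpha r$.

(ii) Only $\epsilon=0$ remains.
Let $\mathcal{G}\subset\Xi(0)$ consist of the points with $\tau_k\in n^{-6}\mathbb{Z}$ and $\theta_k$ in a minimal $n^{-6}$-net of $\Theta$. It has at most $n^C$ elements.
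Taylor expansion of $a$ gives $\E e^{Z_n(\xi)/2}\le e^{-cnK(\xi)}$ for every $\xi$, and $\E e^{-cZ_n(\xi^\circ)}\le e^{CnK(\xi^\circ)}\le C$.
Hence, outside an event of probability $O(n^{-4})$,
\begin{align*}
Z_n(\xi)\le-cnK(\xi)+C\log n\quad(\xi\in\mathcal{G}),\qquad Z_n(\xi^\circ)\ge-C\log n,\qquad\max_i|y_i|\le C\log n,
\end{align*}
and no two $x_i$ are within $n^{-6}$ of each other.
Rounding $\hat\xi$ to $\mathcal{G}$ then reassigns at most $m$ observations, so it changes $Z_n$ by $O(\log n)$ and $nK$ by $O(1)$.
Thus $nK(\hat\xi)\le C_1\log n$ for a constant $C_1$.

Take $C_*>C_1/c_\omega'$ with $\omega=\epsilon_0/5$.
By Lemma \ref{lem1}, for large $n$, the point $\xi^\circ$ lies in $\Xi(\epsilon_0/2)$, and so does $\hat\xi$ outside the exceptional event.
Apply (i) to the $\check\xi$ that equals $\xi^\circ$ on that event and $\hat\xi$ elsewhere.
Since $\|\bar Z_n(\hat\xi)\|_4=O(n)$, the exceptional event contributes $O(1)$ to $\E[\bar Z_n(\hat\xi)^2]$.
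\end{proof}

\noindent
A limit holds uniformly on $\cP_n$ if every sequence of true values has a subsequence along which it holds.
In the next two sections we therefore fix a convergent sequence $\xi^*\in\cP_n$ and pass to subsequences freely.
By Theorem \ref{thm1} and Lemma \ref{lem1}, $\xi^\circ\in\cN(r_0)$ for some fixed $r_0$, and
\begin{align}
\lim_{r\to\infty}\liminf_{n\to\infty}\P(\hat\xi\in\cN(r))=1.
\label{local}
\end{align}
This also holds before the move to midpoints. As $\epsilon<\epsilon_0$ and the largest gap tends to zero, that move is made with probability tending to one.

\section{AIC for joined change-points}\label{sec3}

Let $w_n$ be $n^{-1/2}$ times the gradient of $Z_n(\theta,\tau^*)$ at $\theta^*$.
By Lyapunov's theorem, $w_n$ converges in distribution to ${\rm N}(0,T)$, where $T$ is the limit of the information matrix for $\theta$. Assumption \ref{asm1} makes $T$ positive definite.

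The effect of moving only the $k$th change-point to $t$ is
\begin{align*}
Q_k(t)=\sum_{i:\tau_k^*<x_i\le t}G_k(x_i,y_i)-\sum_{i:t<x_i\le\tau_k^*}G_k(x_i,y_i).
\end{align*}
Write $\kappa(\eta,\eta')=a(\eta')-a(\eta)-a'(\eta)(\eta'-\eta)$ for the divergence of $P_{\eta'}$ from $P_\eta$.
Let $D_k(x)=\kappa(\phi(x;\theta_{k+1}^*),\phi(x;\theta_k^*))$ for $x>\tau_k^*$, with the arguments exchanged for $x\le\tau_k^*$. Then $D_k\asymp d_k^2$. Define
\begin{align*}
s_k(t)=n\int_{\tau_k^*}^tD_k(x)q(x)dx,\qquad\bar Q_k(t)=Q_k(t)+|s_k(t)|.
\end{align*}
The function $s_k$ is continuous and strictly increasing, and $\E[\bar Q_k(t)]=0$ for $|t-\tau_k^*|\le\epsilon_0$.
The first lemma splits the likelihood at $\tau^*$, as in \cite{KK08} and \cite{NN25}, but retains the terms $Q_k$.

\begin{lem}\label{lem2}
For fixed $r$, uniformly over $\xi=(\theta^*+u/\sqrt n,\tau)\in\cN(r)$,
\begin{align*}
\bar Z_n(\xi)=u^\T w_n+\sum_{k=1}^m\bar Q_k(\tau_k)+\oP(1),\qquad
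nK(\xi)=\frac12u^\T Tu+\sum_{k=1}^m|s_k(\tau_k)|+o(1).
\end{align*}
\end{lem}

\begin{proof}
For $\tau=\tau^*$, this is the second-order Taylor expansion of a smooth likelihood.
In general, $Z_n(\xi)-Z_n(\theta,\tau^*)-\sum_kQ_k(\tau_k)$ is the sum, over $k$ and over the $x_i$ between $\tau_k^*$ and $\tau_k$, of
$\pm(G_{\theta_k,\theta_k^*}-G_{\theta_{k+1},\theta_{k+1}^*})(x_i,y_i)$.
Put $I=I_k(r)$.
By \eqref{max2}, the centered $k$th sum is uniformly $\OP(n^{-1/2}+|I|^{1/2})$.
Given $x_i$, each summand has mean $O(n^{-1/2}|d_k(x_i)|+n^{-1})$.
By the Cauchy--Schwarz inequality, the mean of the $k$th sum is thus $O(\sqrt n\int_I|d_k|+|I|)=O(|I|^{1/2})$.
Finally, $|I|\to0$.
\end{proof}

\noindent
The second lemma shows that the term $Q_k$ of a joined change-point does not respond to the fitting.

\begin{lem}\label{lem3}
Let $k\notin J$ and $r>r_0$.
For large $n$, each $\theta$ with $\sqrt n\|\theta-\theta^*\|\le r$ determines exactly one point $\tau_k(\theta)\in I_k(r)$ at which $\phi(\cdot;\theta_k)=\phi(\cdot;\theta_{k+1})$.
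Uniformly in such $\theta$,
\begin{align*}
\bar Q_k(\tau_k(\theta))=\bar Q_k(\tau_k^\circ)+\oP(1),\qquad s_k(\tau_k(\theta))=s_k(\tau_k^\circ)+o(1).
\end{align*}
\end{lem}

\begin{proof}
The functions $d_k'/\Delta_k$ are equicontinuous, because $\partial_x\partial_\theta\phi$ is uniformly continuous.
Hence $|d_k'|\ge c_0\Delta_k/2$ on a neighborhood of $\tau_k^*$ of fixed radius.
The function $\phi(\cdot;\theta_k)-\phi(\cdot;\theta_{k+1})$ differs from $d_k$ by $O(n^{-1/2})=o(\Delta_k)$ in $C^1$. Its slope on this neighborhood is therefore at least $c_0\Delta_k/4$ in absolute value.
Its value at $\tau_k^\circ$ is $O(n^{-1/2})$, since $\xi^\circ$ satisfies the constraint.
So it has exactly one zero in the neighborhood, and this zero lies in a nonrandom interval $I^\circ$ around $\tau_k^\circ$ of length $O(n^{-1/2}\Delta_k^{-1})$.

On $I^\circ$ we have $d_k=O(n^{-1/2})$, and hence $n\int_{I^\circ}d_k^2=O(\lambda_n^{-1/2})\to0$.
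This gives $I^\circ\subset I_k(r)$ and the claim for $s_k$.
The claim for $\bar Q_k$ follows from \eqref{max1} with $G=G_k1_{I^\circ}$ and $\alpha=2$.
\end{proof}

\begin{thm}\label{thm2}
Under Assumptions \ref{asm1} and \ref{asm2}, $\sqrt n(\hat\theta-\theta^*)=T^{-1}w_n+\oP(1)$, and
\begin{align}
Q_k(\hat\tau_k)\ge\sup_{t\in I_k(r)}Q_k(t)-\oP(1)\qquad\text{for all }k\in J\text{ and }r>0.
\label{near}
\end{align}
If, for each $k\in J$, $\bar Q_k(\hat\tau_k)$ converges in distribution to a variable with finite mean $\beta_k$, then $b_n\to p(m+1)+\sum_{k\in J}\beta_k$.
\end{thm}

\begin{proof}
Let $r>r_0$ and let $n$ be large.
By Lemma \ref{lem3}, the set $\Xi_J(\epsilon)\cap\cN(r)$ is parametrized by $\|u\|\le r$ and $\tau_k\in I_k(r)$ for $k\in J$, with no constraint linking these coordinates.
On this set, Lemmas \ref{lem2} and \ref{lem3} give, uniformly,
\begin{align*}
Z_n(\xi)=u^\T w_n-\frac12u^\T Tu+\sum_{k\in J}Q_k(\tau_k)+\sum_{k\notin J}Q_k(\tau_k^\circ)+\oP(1).
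\end{align*}
When $\hat\xi\in\cN(r)$, each coordinate of $\hat\xi$ therefore maximizes its own term up to $\oP(1)$.
Together with \eqref{local} and $w_n=\OP(1)$, this proves the first two claims. It also gives
\begin{align*}
\bar Z_n(\hat\xi)=w_n^\T T^{-1}w_n+\sum_{k\in J}\bar Q_k(\hat\tau_k)+\sum_{k\notin J}\bar Q_k(\tau_k^\circ)+\oP(1).
\end{align*}
The first term has a $\chi^2_{p(m+1)}$ limit.
Each $\bar Q_k(\tau_k^\circ)$ has mean zero and bounded variance, so its weak limit points have mean zero.
Along subsequences, all the terms converge jointly.
The left-hand side is uniformly integrable by Theorem \ref{thm1}, so its mean converges to the sum of the means of the limits.
\end{proof}

\noindent
For $J=\emptyset$ we obtain $b_n\to p(m+1)$.
Hence the continuous-case criterion of \cite{NN25} is asymptotically unbiased for the actual risk. This holds uniformly on $\cP_n$, which includes shrinking kinks and small unmodeled jumps.

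\section{AIC for free change-points}\label{sec4}

We first define the penalty.
Let $\eta^-\ne\eta^+$ be in $H$.
Take a unit-rate Poisson process $\cdots<t_{-1}<t_0<0<t_1<\cdots$ and independent responses, with $y_i\sim P_{\eta^-}$ for $i\le0$ and $y_i\sim P_{\eta^+}$ for $i\ge1$.
Define a two-sided random walk by $S_0=0$ and
\begin{align}
S_j-S_{j-1}=(\eta^--\eta^+)\{y_j-\bar a(\eta^-,\eta^+)\}\quad(j\in\mathbb{Z}),\qquad
\bar a(\eta^-,\eta^+)=\frac{a(\eta^-)-a(\eta^+)}{\eta^--\eta^+}.
\label{walk}
\end{align}
Thus $S_j$ is the log-likelihood ratio for placing the change in $(t_j,t_{j+1})$.
Its drift is $-\kappa_+$ to the right and $-\kappa_-$ to the left, where $\kappa_+=\kappa(\eta^+,\eta^-)$ and $\kappa_-=\kappa(\eta^-,\eta^+)$.
Let $\hat\jmath$ be the leftmost maximizer of $S_j$, let $\hat t=(t_{\hat\jmath}+t_{\hat\jmath+1})/2$, and set
\begin{align}
B(\eta^-,\eta^+)=\E[S_{\hat\jmath}+\kappa_+\max(\hat t,0)+\kappa_-\max(-\hat t,0)],\qquad B(\eta,\eta)=3.
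\label{defB}
\end{align}
By reflection, using the rightmost maximizer instead gives $B(\eta^+,\eta^-)$.

For vanishing jumps we use the accumulated divergence as the time scale. This extends the cubic time change of \cite{HLS19} to an arbitrary difference between the branches.

\begin{lem}\label{lem4}
For each $n$, let sites $z_i\in\R$ form a Poisson process or an i.i.d.\ sample. Let $\eta_n,\eta_n':\R\to H$ be nonrandom, with $\eta_n-\eta_n'\to0$ locally uniformly.
Given the sites, let $y_i\sim P_{\eta_n(z_i)}$ be independent.
Let $V_n(s)$ be the sum of $\log(dP_{\eta_n'(z_i)}/dP_{\eta_n(z_i)})(y_i)$ over the sites between $0$ and $s$. Suppose that $\E[V_n(s)]=-|s|$ for each $s$ and all large $n$.
If $\hat s_n=\OP(1)$ and $V_n(\hat s_n)\ge\sup_{|s|\le L}V_n(s)-\oP(1)$ for every $L$, then $V_n(\hat s_n)+|\hat s_n|$ converges in distribution to a variable with mean 3.
\end{lem}

For fixed jumps and discrete responses, the walk can have several maximizers, and terms that vanish in the limit decide among them.
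We use the following \emph{tie rule}.
Suppose that random vectors $(S_{nj})_{|j|\le L}$ converge in total variation, and that $h_n=\oP(1)$ is nonzero with probability tending to one.
Consider an index that maximizes $S_{nj}-jh_n$ up to $\oP(|h_n|)$.
With probability tending to one, it is the leftmost maximizer of $S_{nj}$ if $h_n>0$, and the rightmost if $h_n<0$.
Indeed, convergence in total variation keeps the smallest nonzero difference among the $S_{nj}$ bounded away from zero in probability, so the term $jh_n$ only breaks exact ties.

\begin{lem}\label{lem5}
The function $B$ is bounded on $H^2$, and $B(\eta^-,\eta^+)\to3$ as $\eta^--\eta^+\to0$.
Suppose that $(\eta_n^-,\eta_n^+)\to(\eta^-,\eta^+)$ with $\eta^-\ne\eta^+$, and put $h_n=(\eta^--\eta^+)\{\bar a(\eta_n^-,\eta_n^+)-\bar a(\eta^-,\eta^+)\}$.
Then $B(\eta_n^-,\eta_n^+)$ tends to $B(\eta^-,\eta^+)$ if all $h_n\ge0$, and to $B(\eta^+,\eta^-)$ if all $h_n<0$.
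If $P_\eta$ has no atoms, then $B$ is symmetric and continuous.
\end{lem}

\noindent
Both lemmas are proved in the Appendix. Now define
\begin{align*}
\hat\eta_k^-=\phi(\hat\tau_k;\hat\theta_k),\qquad\hat\eta_k^+=\phi(\hat\tau_k;\hat\theta_{k+1}),\qquad\hat B_k=B(\hat\eta_k^-,\hat\eta_k^+),
\end{align*}
and define $B_k^*$ in the same way from $\xi^*$.
Where ties occur, Lemma \ref{lem5} gives only two one-sided limits for $B$.
Substitution of the fitted values still works, because the same estimation error decides both how the likelihood breaks the tie and which of the two limits $\hat B_k$ approaches.

\begin{thm}\label{thm3}
Under Assumptions \ref{asm1} and \ref{asm2}, for every $J\subset\{1,\ldots,m\}$,
\begin{align}
\sup_{\xi^*\in\cP_n}\bigg|b_n-p(m+1)-\sum_{k\in J}\E[\hat B_k]\bigg|\to0.
\label{main}
\end{align}
Moreover, the following hold for $k\in J$.
\begin{enumerate}
\item[(i)] Along every sequence in $\cP_n$ with $d_k(\tau_k^*)\to0$, we have $\E|\hat B_k-3|\to0$.
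\item[(ii)] If $P_\eta$ has no atoms, then $\sup_{\xi^*\in\cP_n}\E|\hat B_k-B_k^*|\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $k\in J$, and let $\eta^-$ and $\eta^+$ be the limits of $\phi(\tau_k^*;\theta_k^*)$ and $\phi(\tau_k^*;\theta_{k+1}^*)$.
By \eqref{local}, $\hat\eta_k^\pm\to\eta^\pm$ in probability, so (i) and (ii) follow from Lemma \ref{lem5}.
For \eqref{main}, Theorem \ref{thm2} reduces the task to the following claim: along a subsequence, $\bar Q_k(\hat\tau_k)$ has a limit law whose mean is $\lim\E[\hat B_k]$.

\emph{Case 1: $\eta^-=\eta^+$.}
Take the sites $z_i=s_k(x_i)$, the process $V_n=Q_k\circ s_k^{-1}$, and $\hat s_n=s_k(\hat\tau_k)$.
Since $D_k\asymp d_k^2$, the preimage of a bounded set under $s_k$ lies in some $I_k(r)$, and $s_k$ is bounded on each $I_k(r)$.
As $|I_k(r)|\to0$, the range of $s_k$ on the two adjacent true segments eventually covers any bounded set, and $\sup_{I_k(r)}|d_k|\to0$.
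By \eqref{local} and \eqref{near}, Lemma \ref{lem4} applies.
Hence the limit law of $\bar Q_k(\hat\tau_k)=V_n(\hat s_n)+|\hat s_n|$ has mean $3=\lim\E[\hat B_k]$.

\emph{Case 2: $\eta^-\ne\eta^+$.}
Now $|I_k(r)|=O(1/n)$, so $\hat\tau_k-\tau_k^*=\OP(1/n)$.
Number the gaps between adjacent $x_i$ so that gap 0 contains $\tau_k^*$. The number $\hat\jmath_n$ of the gap containing $\hat\tau_k$ is $\OP(1)$.

Fix $L$, and call the $L+1$ observations nearest to $\tau_k^*$ on each side local.
Their rescaled positions $nq(\tau_k^*)(x_i-\tau_k^*)$ and their responses have a joint density that converges pointwise to that of $(t_i,y_i)_{-L\le i\le L+1}$ in the construction of $B$.
By Scheff\'e's lemma, the convergence holds in total variation.
Deleting the local observations changes $w_n$ by $\oP(1)$. The central limit theorem for the remaining sum holds conditionally on all $x_i$ and on the local responses.
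Thus $w_n$ is asymptotically independent of the local observations.

Put $h_n=(\eta^--\eta^+)\{\bar a(\hat\eta_k^-,\hat\eta_k^+)-\bar a(\eta^-,\eta^+)\}$, which is $\oP(1)$.
By Theorem \ref{thm2} and the delta method,
\begin{align*}
\sqrt nh_n=v^\T w_n+\gamma_n+\oP(1)
\end{align*}
for a nonrandom sequence $\gamma_n$.
Here $v\ne0$, because both partial derivatives of $\bar a$ are positive and $\partial_\theta\phi\ne0$.
Pass to a subsequence along which $\gamma_n$ converges in $[-\infty,\infty]$.
Then $\sqrt nh_n$ has a limit law on $[-\infty,\infty]$ with no mass at zero.
Consequently $1/n=\oP(|h_n|)$, the probability $\P(h_n>0)$ has a limit $\pi_+$, and the sign of $h_n$ is asymptotically independent of the local observations.

Let $S_{nj}$ be the walk \eqref{walk} formed from the local responses, with the limiting values $\eta^\pm$.
Keep all other coordinates at $\hat\xi$ and move $\tau_k$ from gap 0 to gap $j$, where $|j|\le L$.
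With probability tending to one, these points lie in $\Xi_J(\epsilon)$.
The local $x_i$ are within $\OP(1/n)$ of $\hat\tau_k$, so the move changes $Z_n$ by
\begin{align*}
\frac{\hat\eta_k^--\hat\eta_k^+}{\eta^--\eta^+}(S_{nj}-jh_n)+\OP(1/n).
\end{align*}
The leading factor tends to one, and the tie rule applies on the event $|\hat\jmath_n|\le L$.
Apart from an event of vanishing probability, $\hat\jmath_n$ is there the leftmost maximizer of $(S_{nj})_{|j|\le L}$ if $h_n>0$, and the rightmost if $h_n<0$.
Furthermore, $\hat t_n=nq(\tau_k^*)(\hat\tau_k-\tau_k^*)$ is the midpoint of the rescaled gap, and
\begin{align*}
\bar Q_k(\hat\tau_k)=S_{n\hat\jmath_n}+\kappa_+\max(\hat t_n,0)+\kappa_-\max(-\hat t_n,0)+\oP(1).
\end{align*}

Let $L\to\infty$, using the tightness of $\hat\jmath_n$ and the fact that $S_j\to-\infty$ as $|j|\to\infty$.
The limit law of $\bar Q_k(\hat\tau_k)$ is then a mixture of the laws of the variable in \eqref{defB} for the leftmost and the rightmost maximizer, with weights $\pi_+$ and $1-\pi_+$.
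Its mean is $\pi_+B(\eta^-,\eta^+)+(1-\pi_+)B(\eta^+,\eta^-)$.
On the other hand, Lemma \ref{lem5} gives
\begin{align*}
\hat B_k=B(\eta^-,\eta^+)1_{\{h_n\ge0\}}+B(\eta^+,\eta^-)1_{\{h_n<0\}}+\oP(1).
\end{align*}
Since $\hat B_k$ is bounded, $\E[\hat B_k]$ has the same limit.
\end{proof}

\noindent
The criterion suggested by this theorem is
\begin{align}
{\rm AIC}=-2\sum_{i=1}^n\log f(x_i,y_i;\hat\xi)+2p(m+1)+2\sum_{k\in J}B(\hat\eta_k^-,\hat\eta_k^+).
\label{aic}
\end{align}
Its expectation differs from the risk $-2\E[\sum_i\log f(\tilde x_i,\tilde y_i;\hat\xi)]$ by $o(1)$, uniformly on $\cP_n$.
The penalty requires no preliminary test of continuity and no estimate of $q$.

If the jumps at all free change-points tend to zero, then $b_n\to p(m+1)+3|J|$.
For $|J|=m$ and shrinking $\Delta_k$, this is the value in Theorem 5 of \cite{NN25}, now obtained as a limit of expectations.
The same value holds when $\Delta_k$ stays fixed and the true function has a kink, a kink with a jump vanishing at any rate, or a smooth junction of any order.
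For vanishing jumps, this also proves the formula for mixed models that is used without proof in Section 6 of that paper.

\section{Evaluation of the penalty}\label{sec5}

The maximizer of a two-sided walk has been studied by fluctuation theory since \cite{Hin70}; see \cite{FJK10} for its exact law in the Gaussian case.
We use the same theory to express $B$ through the one-dimensional laws of the $S_j$.
These are affine images of normal, binomial or Poisson laws in the usual regression models.

Let $\eta^-\neq\eta^+$, and for $0\le{\rm Re}\,z\le1$ put
\begin{align*}
\psi(z)=\E[e^{zS_1}]=\frac{e^{a(z\eta^-+(1-z)\eta^+)}}{e^{za(\eta^-)+(1-z)a(\eta^+)}},
\end{align*}
where $e^a$ is extended to complex arguments as a Laplace transform.
With the Cauchy density $\nu(t)=\{2\pi(t^2+1/4)\}^{-1}$, define
\begin{align}
\chi(u)&=\exp\bigg\{\int_\R\log\frac{1-\psi(1/2+it)}{1-\psi(1/2+it+iu)}\,\nu(t)dt\bigg\},
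\label{chi}\\
\pi_0&=\exp\bigg\{-\sum_{j\ge1}\frac{\P(S_j>0)+\P(S_{-j}\ge0)}j\bigg\}.\notag
\end{align}

\begin{thm}\label{thm4}
The function $\chi$ is the characteristic function of $Y=\max_{j\ge0}S_j-\max_{j\le0}S_j$.
If $F$ is the corresponding distribution function, then
\begin{align*}
B(\eta^-,\eta^+)={}&\sum_{j\ge1}\E\bigg[\bigg(\frac{S_j}j+\kappa_+\bigg)\{1-F(-S_j)\}1_{\{S_j>0\}}+\bigg(\frac{S_{-j}}j+\kappa_-\bigg)F(S_{-j})1_{\{S_{-j}\ge0\}}\bigg]\\
&+\frac{\kappa_+\{1-F(0)\}+\kappa_-F(0)}2+\frac{(\kappa_+-\kappa_-)\pi_0}4.
\end{align*}
The $j$th term of the series is $O(\psi(1/2)^j)$, and $\psi(1/2)<1$.
\end{thm}

\noindent
The second line is the cost of not knowing where the change lies within a gap.
For Gaussian responses it takes a simple form, and it dominates for large jumps.

\begin{thm}\label{thm5}
Let $P_\eta={\rm N}(\eta,1)$. Then $B$ depends only on $\delta=|\eta^--\eta^+|$, and for all $\delta>0$,
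\begin{align*}
\Sigma(\delta)\le B-\frac{\delta^2}4\le2\Sigma(\delta),\qquad\text{where }\Sigma(\delta)=\delta\sum_{j\ge1}\frac{e^{-j\delta^2/8}}{\sqrt{2\pi j}}.
\end{align*}
With $\rho=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$, where $\zeta$ is the Riemann zeta function,
\begin{align*}
B=3-\rho\delta+\frac{\delta^2}4+o(\delta^2)\qquad(\delta\to0).
\end{align*}
\end{thm}

\noindent
The proofs are in the Appendix.
The correct penalty $2B$ is thus below 6 for small fixed jumps. It lies between 8.4 and 9 at $\delta=4$, and it exceeds 50 at $\delta=10$.
By Theorem \ref{thm3}, no constant penalty can be asymptotically unbiased over all jump sizes.

\section{Summary and discussion}\label{sec6}

We have shown that the single criterion \eqref{aic} is asymptotically unbiased for the Kullback--Leibler risk, uniformly over kinks, vanishing jumps and fixed jumps, and for any pattern of continuity constraints.
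The penalty 6 is determined by the vanishing of the jump alone, and Theorems \ref{thm4} and \ref{thm5} give its replacement for the other jumps.

If the continuity constraints are seriously wrong, then $r^2=n\inf_{\Xi_J(\epsilon)}K$ diverges and Theorem \ref{thm3} does not apply.
For $\epsilon>0$, Theorem \ref{thm1}(i) still gives $b_n=O(r)$. The bias of \eqref{aic} is then negligible compared with the excess risk, which is at least $2r^2$.
The conditions on $\lambda_n$, however, cannot be dropped.

\begin{prop}\label{prop1}
Let $P_\eta={\rm N}(\eta,1)$, $\phi(x;\vartheta)=\vartheta$, $\Theta=[-1,1]$ and $q=1$, and let all change-points be free.
\begin{enumerate}
\item[(i)] Let $m=1$, $\theta^*=(0,h/\sqrt n)$ and $\tau^*=1/2$. For every sufficiently small $\epsilon>0$, the convergence $b_n-2-\E[\hat B_1]\to0$ fails for all $h$ outside a discrete set.
\item[(ii)] Let $m=2$, $\theta^*=(0,\sqrt{(\log n)/n},0)$, $\tau^*=(1/3,2/3)$ and $\epsilon=0$. Then $Z_n(\hat\xi)\to\infty$ in probability, and $b_n\to\infty$.
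\end{enumerate}
\end{prop}

\noindent
The example in (ii) satisfies the shrinking-change assumption of \cite{NN25} with $\alpha_n=n/\log n$. Their Theorem 5 therefore also needs a minimum segment length or a stronger signal.

Our results assume a known dispersion and a correctly specified response family, and we have not examined finite-sample performance numerically.
Like the result that it extends, Theorem \ref{thm3} does not give the bias of a model with superfluous change-points.
A penalty that remains valid as a change becomes undetectable is left for future work.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem4}}

Let $D_i=\kappa(\eta_n(z_i),\eta_n'(z_i))$, which tends to zero uniformly for $z_i$ in a bounded set.
The sum of the $D_i$ over the sites between $0$ and $s$ has mean $|s|$. Its variance is at most the mean of the sum of the $D_i^2$, which is $o(1)$.
By monotonicity, the sum converges to $|s|$ locally uniformly in probability.

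Given the sites, the summands of $V_n$ are independent, with means $-D_i$, variances $2D_i(1+o(1))$ and third absolute central moments $o(D_i)$, uniformly on bounded sets.
By \cite{Pro56}, the partial sums of a centered, row-wise independent array satisfying Lindeberg's condition converge to Brownian motion when indexed by their variance.
Applying this conditionally, $V_n$ converges weakly, locally uniformly, to $V(s)=\sqrt2W(s)-|s|$, where $W$ is a two-sided standard Brownian motion.
In any joint weak limit of $(V_n,\hat s_n)$, the second component maximizes $V$, so it equals the almost surely unique maximizer $s^*$.
Hence $V_n(\hat s_n)+|\hat s_n|$ converges in distribution to $V(s^*)+|s^*|$.

The mean of this limit is known (\citealt{Nin15}), and can be checked as follows.
For $v>0$, the supremum of $\sqrt2W(s)-v|s|$ on each half-line is exponential with rate $v$. The supremum over $\R$ therefore has mean $3/(2v)$.
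Thus $\E V(s^*)=3/2$, and $3/(2v)\ge3/2+(1-v)\E|s^*|$ for all $v>0$.
Letting $v\to1$ from both sides gives $\E|s^*|=3/2$.

\subsection*{Proof of Lemma \ref{lem5}}

Let $Q(t)=S_j$ on $[t_j,t_{j+1})$.
Running away from the origin on either side, $e^Q$ is a martingale, and $e^{Q/2}$ is a supermartingale with mean $\exp\{-|t|(1-\E e^{S_1/2})\}$.
The quantities $1-\E e^{S_1/2}$, $\kappa_+$ and $\kappa_-$ are all comparable to $(\eta^--\eta^+)^2$ on $H^2$.
Since $Q(\hat t)\ge0$, the maximal inequality for nonnegative supermartingales gives
\begin{align*}
\P(S_{\hat\jmath}>v)\le2e^{-v},\qquad\P(\pm\kappa_\pm\hat t>v)\le e^{-cv}\qquad(v>0).
\end{align*}
The variables in \eqref{defB} are therefore uniformly integrable, and $B$ is bounded.
When $\eta^--\eta^+\to0$, Lemma \ref{lem4} with the sites $\kappa_+t_i$ for $i\ge1$ and $\kappa_-t_i$ for $i\le0$ gives $B\to3$.

Now let $(\eta_n^-,\eta_n^+)\to(\eta^-,\eta^+)$ off the diagonal.
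Any finite set of responses converges in total variation, and the maximizers are tight by the bounds above.
The walk for $(\eta_n^-,\eta_n^+)$ equals a factor tending to one times $S_{nj}-jh_n$, where $S_{nj}$ is formed from the same responses with the limiting values $\eta^\pm$.
By the tie rule, its leftmost maximizer is asymptotically the leftmost maximizer of $S_{nj}$ when $h_n>0$, and the rightmost when $h_n<0$. When $h_n=0$, it is exactly the leftmost.
Uniform integrability yields the two limits.
If $P_\eta$ has no atoms, the maximizer is almost surely unique, and the two limits agree.

\subsection*{Proof of Theorem \ref{thm4}}

Let $M_+=\max_{j\ge0}S_j$ and $M_-=\max_{j\ge0}S_{-j}$.
Let $N_+$ be the first $j\ge0$ with $S_j=M_+$, and let $N_-$ be the last $j\ge0$ with $S_{-j}=M_-$.
Then $\hat\jmath=N_+$ if $Y>0$, and $\hat\jmath=-N_-$ otherwise.

We use the Spitzer--Baxter identity (\citealt{Fel71}, Chapter XVIII) in the following form.
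The pair $(N_+,M_+)$ is distributed as the sum of the points of a Poisson process with intensity $j^{-1}\P(S_j\in dv)$ on $\{j\ge1,\ v>0\}$.
The independent pair $(N_-,M_-)$ has the same representation, with intensity $j^{-1}\P(S_{-j}\in dv)$ on $\{j\ge1,\ v\ge0\}$.

Since the steps are log-likelihood ratios, $\P(-S_{-j}\in dv)=e^v\P(S_j\in dv)$. Therefore
\begin{align*}
\E e^{iuY}=\exp\bigg\{\sum_{j\ge1}\frac1j\E[(e^{iuS_j}-1)\min(1,e^{S_j})]\bigg\}.
\end{align*}
Insert $\min(1,e^v)=\int e^{(1/2+it)v}\nu(t)dt$ and sum the logarithmic series. This is allowed because $|\psi(1/2+it)|\le\psi(1/2)$, and $\psi(1/2)<1$ by the strict convexity of $a$.
The result is \eqref{chi}.
Integral representations of this type are familiar from \cite{Sie79} and \cite{CP97}.

For a Poisson process, the expectation of a sum over its points is obtained by adding one point and integrating against the intensity (Mecke's formula). Hence
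\begin{align}
\E[(M_+,N_+)1_{\{Y>0\}}]=\sum_{j\ge1}\frac1j\int_{v>0}(v,j)\,\P(Y+v>0)\,\P(S_j\in dv).
\label{mecke}
\end{align}
The analogous identity for $(M_-,N_-)1_{\{Y\le0\}}$ has $\P(Y-v\le0)$ in the integrand.
Together they show that the series in the theorem equals $\E[S_{\hat\jmath}+\kappa_+\max(\hat\jmath,0)+\kappa_-\max(-\hat\jmath,0)]$.
The bound on its terms follows from $\E e^{S_{\pm j}/2}=\psi(1/2)^j$.

It remains to pass from $\hat\jmath$ to $\hat t$. The points $t_i$ are independent of the walk.
Given $\hat\jmath=j\ne0$, the midpoint $\hat t$ has the sign of $j$, and $|\hat t|$ has mean $|j|+1/2$.
Given $\hat\jmath=0$, its positive and negative parts each have mean $1/4$.
Since $\P(\hat\jmath>0)=1-F(0)$ and $\P(\hat\jmath=0)=\pi_0$, these corrections sum to the second line of the formula.

\subsection*{Proof of Theorem \ref{thm5}}

Write $\kappa=\kappa_\pm=\delta^2/2$. Then $S_{\pm j}\sim{\rm N}(-j\kappa,2j\kappa)$, and $Y$ is symmetric.
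Theorem \ref{thm4} becomes
\begin{align*}
B=\frac\kappa2+2\sum_{j\ge1}\E[(S_j/j+\kappa)F(S_j)1_{\{S_j>0\}}].
\end{align*}
The two bounds follow from $1/2\le F\le1$ on $(0,\infty)$ and $\E[(S_j/j+\kappa)1_{\{S_j>0\}}]=\delta e^{-j\delta^2/8}/\sqrt{2\pi j}$.

For the expansion, we use $\max(M_+,M_-)=(M_++M_-+|Y|)/2$ to write
\begin{align}
B=\frac\kappa2+\E M_++\frac12\E|Y|+\kappa\E|\hat\jmath|.
\label{four}
\end{align}
By formula (1.3) of \cite{JL07}, the maximum of a walk with ${\rm N}(-\beta,1)$ steps has mean $1/(2\beta)-\rho+\beta/4+O(\beta^2)$. Thus
\begin{align}
\E M_+=1-\rho\delta+\kappa/4+O(\delta^3).
\label{EM}
\end{align}
We compute the last two terms of \eqref{four} directly. Related expansions for the moments of $\hat\jmath$ are the subject of \cite{Wu99}.

Here $\psi(1/2+it)=e^{-\kappa(t^2+1/4)}$.
Put $\gamma(w)=\log\{w/(1-e^{-w})\}$ and $\Lambda(t)=\gamma(\kappa(t^2+1/4))$.
The Poisson integral formula gives $\int\log\{(t+u)^2+1/4\}\nu(t)dt=\log(1+u^2)$, so \eqref{chi} becomes
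\begin{align*}
\chi(u)=\frac{e^{\Gamma(u)}}{1+u^2},\qquad\Gamma(u)=\int\frac{\Lambda(t+u)+\Lambda(t-u)-2\Lambda(t)}2\,\nu(t)dt.
\end{align*}
The function $\gamma$ is concave, with $\gamma(0)=0$, $\gamma'(0)=1/2$ and $\gamma(w)\le\log(1+w)$. Both $\gamma'(w)$ and $w\gamma''(w)$ are bounded for $w\geq0$.
Hence $\Lambda''/\kappa$ is bounded and tends to 1 locally uniformly as $\kappa\to0$.
It follows that $|\Gamma(u)|\le C\kappa u^2$ and $\Gamma(u)/\kappa\to u^2/2$.
Concavity also gives $\Gamma(u)\le\gamma(\kappa u^2)$, and therefore $|e^{\Gamma(u)}-1|\le C\kappa u^2$.
By dominated convergence,
\begin{align}
\E|Y|&=\frac1\pi\int\frac{1-\chi(u)}{u^2}du=1-\frac\kappa2+o(\kappa),\label{EY}\\
\E e^{-|Y|}&=\frac1\pi\int\frac{\chi(u)}{1+u^2}du=\frac12+\frac\kappa4+o(\kappa).\notag
\end{align}

Let $H_v(s)=\P(\sqrt2W(s)-s>v)$ for $v\ge0$ and $s>0$.
By \eqref{mecke} and symmetry, $\E|\hat\jmath|=2\E\sum_{j\ge1}H_{\max(Y,0)}(j\kappa)$.
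A direct calculation gives $\int_0^\infty H_0=1$, and the strong Markov property then gives $\int_0^\infty H_v=e^{-v}$.
Integrating by parts on each interval of length $\kappa$,
\begin{align*}
\kappa\sum_{j\ge1}H_v(j\kappa)=e^{-v}+\kappa\int_0^\infty(s/\kappa-\lfloor s/\kappa\rfloor)H_v'(s)ds.
\end{align*}
The last integral is at most 1 in absolute value, since $H_v$ is unimodal and bounded by $1/2$.
As $\kappa\to0$, it tends to $\frac12\int H_v'$. This limit is $-1/4$ for $v=0$ and $0$ for $v>0$.
The convergence is locally uniform in $v>0$, because $v\mapsto H_v'$ is continuous in $L^1$ there.
Since $\chi(u)\to1/(1+u^2)$, the limit law of $Y$ is symmetric and has no atoms. We conclude that
\begin{align*}
\kappa\E|\hat\jmath|=2\E e^{-\max(Y,0)}-\frac\kappa4+o(\kappa)=1+\E e^{-|Y|}-\frac\kappa4+o(\kappa)=\frac32+o(\kappa).
\end{align*}
Substituting this, \eqref{EM} and \eqref{EY} into \eqref{four} gives $B=3-\rho\delta+\kappa/2+o(\kappa)$.

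\subsection*{Proof of Proposition \ref{prop1}}

(i) Write $b_n(h)$ for the bias.
By Theorem \ref{thm1}(i), both fitted levels tend to zero in probability, so $\E[\hat B_1]\to3$. We must therefore rule out $b_n(h)\to5$.

Let $\E_0$ and $\bar Z_n^0$ refer to $h=0$, and put $l_n(h)=\sum_{i:x_i>1/2}\{hy_i/\sqrt n-h^2/(2n)\}$.
A change of measure gives
\begin{align*}
b_n(h)=\E_0\bigg[e^{l_n(h)}\bigg\{\bar Z_n^0(\hat\xi)-l_n(h)-h\sqrt n\int_{1/2}^1\mu(\hat\xi;x)dx+\frac{h^2}4\bigg\}\bigg].
\end{align*}
The expression in braces is a quadratic in $h$ whose coefficients are bounded in $L^2$, by Theorem \ref{thm1}(i).
Also, $\E_0|e^{l_n(h)}|^2\le e^{3|h|^2}$ for complex $h$.
The right-hand sides thus form a locally bounded sequence of entire functions.
If $b_n(h)\to5$ on a set with a finite accumulation point, Vitali's theorem gives $b_n(0)\to5$.

However, $b_n(0)\ge\E_0[\sup_{\Xi(\epsilon)}Z_n]-1/n$.
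Fitting the sample mean on $(0,t]$ and zero elsewhere, and using Fatou's lemma, we obtain
\begin{align*}
\liminf_{n\to\infty}b_n(0)\ge\E\bigg[\max_{\epsilon\le t\le1/2}\frac{W(t)^2}{2t}\bigg].
\end{align*}
By the law of the iterated logarithm, this exceeds 5 for all small $\epsilon$.

(ii) At the zero regression function, $Z_n=-(\log n)/6+\OP(\sqrt{\log n})$.
Split the ordered observations in $(0,1/3]$ into blocks of length $\lfloor(\log n)/2\rfloor$.
Independently for each block, all its responses exceed 1 with probability at least $n^{-0.93}$. Hence some block has this property with probability tending to one.
Raising the fitted level from 0 to 1 on that block uses two change-points and increases $Z_n$ by at least $\lfloor(\log n)/2\rfloor/2$.
Thus $Z_n(\hat\xi)\ge(1/12-\oP(1))\log n$.
Since $\bar Z_n(\hat\xi)\ge Z_n(\hat\xi)\ge-1/n$, it follows that $b_n\to\infty$.

\end{document}
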